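# How Many Examples Does an Agnostic Weak Learner Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agnostic weak learner attains a $\gamma$ fraction of the best correlation in a reference class, up to an additive slack $\varepsilon_0$. Its own sample size is customarily taken to scale as $1/\varepsilon_0^2$. A learner that must succeed more often than not does need order $\gamma^2/\varepsilon_0^2$ examples, just to get the sign of its output right. Boosting does not require this. We show that without the requirement, the sample complexity of weak learning is governed by kernel approximation, with nearly matching bounds for every VC class. The slack can vanish exactly when the class has bounded factorization norm, and then no examples are needed. For VC dimension $d\ge2$, the worst-case coefficient of $1/\varepsilon_0^2$ is $\Theta_d(\gamma^{2d/(d-1)})$. For $d=1$ it is $e^{-\Theta(1/\gamma)}$.

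## 1 Introduction

Boosting builds an accurate classifier from a learner with a modest guarantee. In the agnostic model, examples come from an arbitrary distribution $D$ over $\mathcal X\times\{\pm1\}$. A hypothesis $h\colon\mathcal X\to[-1,1]$ is compared with a reference class $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$ through
$$\operatorname{corr}_D(h)=\mathbb E_{(x,y)\sim D}[y\,h(x)],\qquad \operatorname{corr}^\star_D=\sup_{f\in\mathcal F}\operatorname{corr}_D(f).$$
We use the weak learners of da Cunha, Høgsgaard, Paudice and Sun [6]. We allow internal randomness, as in [7], and do not restrict the base class.

**Definition 1.1 (Agnostic Weak Learner).** Let $\gamma\in(0,1]$, $\varepsilon_0\ge0$, $\delta_0\in[0,1)$ and $m_0\ge0$. A randomized algorithm is a $(\gamma,\varepsilon_0,\delta_0,m_0)$ *weak learner* for $\mathcal F$ if, for every $D$, given $m_0$ examples from $D$ it returns $\mathbf w\in[-1,1]^{\mathcal X}$ that with probability at least $1-\delta_0$ satisfies
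$$\operatorname{corr}_D(\mathbf w)\ge\gamma\operatorname{corr}^\star_D-\varepsilon_0 .$$
We write $\rho=\varepsilon_0/\gamma$ for the *relative slack*.

Any such learner with $\rho<1$ and a base class of finite fat-shattering dimension can be boosted [6]. The classical efficient boosters [11, 16] lose order $\rho$ in correlation, so for them $\rho$ must be small. We ask what small slack costs the weak learner: *how large must $m_0$ be?*

The obvious learner multiplies an empirical risk minimizer (ERM) by $\gamma$ and uses $O(\operatorname{VC}(\mathcal F)/\rho^2)$ examples. When $\delta_0<1/2$, the rate $1/\rho^2$ is forced by a single biased coin (Appendix A). This obstruction concerns only the sign of the output, and a booster can test both signs itself. Indeed, the theorem of [6] allows every $\delta_0<1$, and an AdaBoost step is unchanged when its hypothesis is negated.

For $\delta_0>1/2$, the answer depends on the geometry of the class. A *feature map* is a map from $\mathcal X$ into the unit ball of a real Hilbert space. The *factorization norm* $\|A\|_{\rm fac}$ of a matrix $A\colon\mathcal F\times\mathcal X\to\mathbb R$, often written $\gamma_2(A)$, is the least $\lambda$ such that $A(f,x)=\langle u_f,\phi(x)\rangle$ for a feature map $\phi$ and vectors with $\|u_f\|\le\lambda$. We identify $\mathcal F$ with the matrix $(f(x))_{f,x}$.

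**Definition 1.2 (Kernel Error).** For $\lambda,n\ge1$, let
$$\Delta_{\mathcal F}(\lambda,n)=\sup_{Q,P}\ \inf_{\|A\|_{\rm fac}\le\lambda}\ \max\left\{\frac{\|\mathcal F-A\|_{L_2(Q\times P)}}{\sqrt n},\ \frac{\|\mathcal F-A\|_\infty}{n}\right\},$$
where $Q$ and $P$ range over finitely supported distributions on $\mathcal F$ and $\mathcal X$, and $\|\cdot\|_\infty$ is taken over all entries.

The kernel error bounds the slack of every weak learner from below.

**Theorem 1.3.** If $\mathcal F$ has a $(\gamma,\varepsilon_0,\delta_0,m_0)$ weak learner, then, with $p=1-\delta_0$ and $m=\max\{m_0,1\}$,
$$\frac{\varepsilon_0}{\gamma}\ \ge\ \frac p{10}\,\Delta_{\mathcal F}\!\left(\frac{\sqrt{2/p}}{\gamma},\,m\right).$$

It is also nearly attainable.

**Theorem 1.4.** There are universal constants $C,c>0$ with the following property. Let $\operatorname{VC}(\mathcal F)\le d$, let $d,\lambda,n\ge1$, and let $\beta\in(0,1)$. Then $\mathcal F$ has a weak learner with
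$$\gamma=\frac{c\beta}{\lambda},\qquad \frac{\varepsilon_0}{\gamma}=10\,\Delta_{\mathcal F}(\lambda,n)+\frac1n,\qquad \delta_0=\frac{1+\beta}2,\qquad m_0\le Cn\left(d\ln(2n)+\ln\frac1\beta\right).$$

To compare the two, fix $\delta_0>1/2$ and let $n(\lambda,\rho)$ be the least integer $n\geq 1$ with $\Delta_{\mathcal F}(\lambda,n)\le\rho$. For $\gamma$ below a constant, the optimal sample size satisfies
$$n(C/\gamma,C\rho)\ \le\ \max\{m_0,1\}\ \le\ \tilde O\big(d\cdot n(c/\gamma,c\rho)+d/\rho\big).$$
The last term is the cost of *realizable* learning to accuracy $\rho$.

In two cases we obtain sharper results. The first is the purely multiplicative guarantee $\varepsilon_0=0$.

**Theorem 1.5.** Let $\delta_0\in(1/2,1)$ and $\Gamma=\|\mathcal F\|_{\rm fac}$. Then $\mathcal F$ has a weak learner with $\varepsilon_0=0$ if and only if $\Gamma<\infty$. In that case there is one with
$$m_0=0\qquad\text{and}\qquad\gamma=\frac{2\delta_0-1}{640\,\Gamma}.$$
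If $\mathcal F=-\mathcal F$, $|\mathcal F|>2$ and $\delta_0\le0.99$, then every weak learner with $\varepsilon_0=0$ has $\gamma\le76(2\delta_0-1)/\Gamma$, whatever its sample size.

So examples improve the advantage of a slack-free learner for such a class by at most a constant factor. We also obtain that only three rates are possible.

**Corollary 1.6.** Fix $\mathcal F$, $\delta_0\in(1/2,1)$ and a sufficiently small $\gamma>0$. As $m_0\to\infty$, the optimal slack is

- $0$, if $\|\mathcal F\|_{\rm fac}<\infty$;
- $\Theta(m_0^{-1/2})$, if $\|\mathcal F\|_{\rm fac}=\infty$ and $\operatorname{VC}(\mathcal F)<\infty$;
- $\gamma$, if $\operatorname{VC}(\mathcal F)=\infty$.

The second case is the worst class of a given VC dimension.

**Theorem 1.7.** Fix $d\ge2$ and $\delta_0\in(1/2,1)$. There are $C,c>0$, depending only on $d$ and $\delta_0$, such that for all $\gamma\in(0,1]$ and $0<\varepsilon_0\le c\gamma$, the least $m_0$ that suffices for all classes of VC dimension at most $d$ satisfies
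$$c\left(\frac{\gamma^{2d/(d-1)}}{\varepsilon_0^2}+\frac\gamma{\varepsilon_0}\right)\le m_0\le C\left(\frac{\gamma^{2d/(d-1)}}{\varepsilon_0^2}+\frac\gamma{\varepsilon_0}\ln\frac\gamma{\varepsilon_0}\right).$$
For $d=1$, the same holds with $\gamma^{2d/(d-1)}$ replaced by $\gamma^2e^{-C/\gamma}$ on the left and by $\gamma^2e^{-c/\gamma}$ on the right.

The leading term improves on scaled ERM by a factor polynomial in $\gamma$, and by an exponential factor when $d=1$. For example, thresholds can be weakly learned with relative slack $\rho$ and advantage of order $1/\ln(1/\rho)$ from $O(\rho^{-1}\ln(1/\rho))$ examples, under arbitrary label noise.

All our upper bounds also hold with binary hypotheses, up to constants depending on $\delta_0$, provided $\delta_0>3/4$. Neither $1/2$ nor $3/4$ can be lowered (Appendix A).

### 1.1 Related Works

Agnostic boosting was introduced by Ben-David, Long and Mansour [4], and the guarantee in Definition 1.1 goes back to Kalai and Kanade [16]. The works closest to ours [6, 7, 11] study the examples used by the booster. They take $m_0$ as given, and [6, 7] substitute a value proportional to $1/\varepsilon_0^2$ when interpreting bounds. Alon et al. [1] and da Cunha, Larsen and Zou [8] use discrepancy theory to bound what a *base* class of given VC dimension can express. We fix the *reference* class and bound the data used by the weak learner.

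Goldman, Kearns and Schapire [12] and Helmbold and Warmuth [14] studied the sample size of weak learners in the realizable setting, where the tradeoff between advantage and slack does not arise. We know of no agnostic counterpart.

Margin complexity is known to be closely tied to realizable weak learning from a fixed distribution over hypotheses [10, 17, 20]. Theorem 1.5 is an agnostic analogue that also covers learners with any finite number of examples. The $L_2$ part of Definition 1.2 resembles the distributional margin complexity of Kamath, Montasser and Srebro [18], which measures the power of kernel methods. Our lower bound applies to all learners. By a recent theorem of Beke et al. [3], the classes in Theorem 1.5 are the finite signed sums of blocky matrices, that is, of blow-ups of identity matrices.

The qualitative form of Lemma 3.1 is Maurey's strengthening of Grothendieck's theorem: operators from $\ell_1$ to a Hilbert space are $0$-summing [22]. We prove the quantitative form we need, using the Gaussian truncation familiar from proofs of Grothendieck's inequality. Other borrowed ideas are credited where they appear.

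## 2 Additional Notations

The domain $\mathcal X$ is countable and $\mathcal F$ is nonempty. For $\mu\in\ell_1(\mathcal X)$, write $\langle h,\mu\rangle=\sum_xh(x)\mu(x)$, and for a feature map write $\phi(\mu)=\sum_x\mu(x)\phi(x)$. Setting $\mu_D(x)=D(x,1)-D(x,-1)$ gives $\operatorname{corr}_D(h)=\langle h,\mu_D\rangle$. A sample $S$ in a subscript stands for its empirical distribution, and $\operatorname{sign}(0)=1$.

We use the following standard facts, in which $\operatorname{VC}(\mathcal F)\le d$ and $S$ consists of $k$ independent examples.

**(F1)** The factorization norm is a norm, and the least $\lambda$ in its definition is attained. It is unchanged by repeating rows or columns and equals its supremum over finite submatrices. For a finite matrix it is the maximum, over distributions $Q,P$, of the trace norm of $\big(\sqrt{Q(f)P(x)}\,A(f,x)\big)_{f,x}$ [19].

**(F2)** For any $P$ and $\alpha\le1$, a subset of $\mathcal F$ that is $\alpha$-separated in the distance $P(f\ne f')$ has at most $C_d\alpha^{-d}$ members [13].

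**(F3)** On $k\ge d$ points, $\mathcal F$ induces at most $(ek/d)^d$ labelings. If $\alpha\le1/2$ and $k\ge C\alpha^{-1}(d\ln(1/\alpha)+\ln(1/\delta))$, then with probability $1-\delta$ all $f,f'\in\mathcal F$ satisfy $P(f\ne f')\le2P_S(f\ne f')+\alpha$. With $O((d+\ln(1/\delta))/\rho^2)$ examples, ERM comes within $\rho$ of $\operatorname{corr}^\star_D$ with probability $1-\delta$. See [2].

**(F4)** (Bernstein) If $|r|\le s$ and $\mathbb E\,r(x)^2\le v$, then with probability at least $1-2e^{-t}$,
$$|\operatorname{corr}_S(r)-\operatorname{corr}_D(r)|\le\sqrt{2vt/k}+4st/(3k).$$

## 3 Our argument

We describe the main steps here and give the detailed proofs in the appendices.

For Theorem 1.3, we run the learner on pure noise. The second moments of its output define a kernel. The same output must serve every distribution that $m_0$ examples cannot distinguish from noise. By duality, the kernel then approximates $\mathcal F$ in the two norms of Definition 1.2. The upper bounds reverse this: they learn a kernel and then draw a random hypothesis from it.

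### 3.1 From a kernel to a weak hypothesis

A Gaussian process with covariance $\langle\phi(x),\phi(x')\rangle$ has correlation of order $\|\phi(\mu)\|$ with every $\mu$, but it is unbounded. The next lemma, proved in Appendix B, provides a bounded substitute.

**Lemma 3.1.** Let $K=640$. For every feature map $\phi$ there is a random $\mathbf h\in[-1,1]^{\mathcal X}$, with the same law as $-\mathbf h$, such that for all $\mu\in\ell_1(\mathcal X)$ and $t>0$,
$$\mathbb P\big[\,|\langle\mathbf h,\mu\rangle|<t\|\phi(\mu)\|\,\big]\le Kt .$$

We call $\mathbf h$ the *random feature* of $\phi$.

**Lemma 3.2.** Let $\Lambda\ge1$. Suppose that, for every $D$, a rule turns $m_0$ examples into a feature map $\phi$ that with probability at least $1-\beta/2$ satisfies
$$\Lambda\|\phi(\mu_D)\|\ge\operatorname{corr}^\star_D-\rho. \tag{1}$$
Then $\mathcal F$ has a $(\gamma,\gamma\rho,(1+\beta)/2,m_0)$ weak learner for every $\gamma\le\beta/(2K\Lambda)$.

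*Proof.* Return the random feature of $\phi$. By Lemma 3.1 with $t=\gamma\Lambda$, we have $|\operatorname{corr}_D(\mathbf h)|\ge\gamma(\operatorname{corr}^\star_D-\rho)$ with probability at least $1-\beta$. By symmetry, the inequality holds without the absolute value with probability at least $(1-\beta)/2$. ∎

Up to sign, these learners therefore succeed with probability $1-\beta$.

### 3.2 Learning the kernel

Definition 1.2 promises a good approximation for each marginal, but the marginal is unknown. We first reduce to a finite class with the random cover of Hopkins et al. [15], the device also behind [6]. We then learn the approximation by multiplicative weights. Cohen et al. [9] use multiplicative weights in a similar way to learn lists at the realizable rate.

---

**Algorithm 1.** *Input:* $\lambda$, $n$, and samples $S_1,S_2,S_3$ of size $k$ each. Let $\Delta=\Delta_{\mathcal F}(\lambda,n)$ and $s=n\Delta$.

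1. Let $G\subseteq\mathcal F$ contain one function for each labeling that $\mathcal F$ induces on $S_1$. Identify points on which every member of $G$ takes equal values. On the resulting finite domain, let
$$\mathcal K=\{A:\|A\|_{\rm fac}\le\lambda,\ \|G-A\|_\infty\le s\}.$$
2. Set $W_1(g)=1$ for $g\in G$. For $t=1,\dots,k$:
   - let $Q_t\propto W_t$, and choose $A_t\in\mathcal K$ minimizing $\max_x\mathbb E_{g\sim Q_t}(g(x)-A_t(g,x))^2$;
   - let $\ell_t(g,x)=(g(x)-A_t(g,x))^2/s^2$, with $0/0=0$;
   - set $W_{t+1}(g)=W_t(g)(1+\ell_t(g,x_t))$, where $x_t$ is the $t$-th point of $S_2$.
3. Let $A=\frac1k\sum_tA_t$. Write $A(g,x)=\langle u_g,\psi(x)\rangle$ with $\psi$ a feature map and $\|u_g\|\le\lambda$.
4. Let $r_g=g-A(g,\cdot)$, and let $\hat g$ maximize $\operatorname{corr}_{S_3}(r_g)$.
5. Return the random feature of $\phi=(\hat g,\psi)/\sqrt2$.

---

Labels are used only to estimate the correlations of the residuals $r_g$, which have small variance. The correlations of the rows of $A$ are never estimated. If they are all small, then $\hat g$ is nearly optimal. If one is large, then so is $\|\psi(\mu_D)\|$. Either way (1) holds, as we verify in Appendix C.1.

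### 3.3 Short lists for VC classes

Algorithm 1 loses a logarithm in its union bound over $G$. To avoid this in the leading term of Theorem 1.7, we split the class into cells and learn in each cell separately. Only the cell containing the best function needs to succeed.

**Lemma 3.3.** Let $\operatorname{VC}(\mathcal F)\le d$, let $i\ge0$ be an integer, and let $\rho\in(0,1/2]$ and $\beta\in(0,1)$. From $O_{d,\beta}(2^{-i}\rho^{-2}+\rho^{-1}\ln(1/\rho))$ examples one can produce $O_d(2^{id})$ members of $\mathcal F$ that, with probability at least $1-\beta/2$, include one with correlation at least $\operatorname{corr}^\star_D-\rho$.

We then factorize the list. The following bound comes from the chaining argument used for discrepancy and factorization norms in [21, 23].

**Lemma 3.4.** A class $G$ of $M$ functions with $\operatorname{VC}(G)\le d$ has $\|G\|_{\rm fac}=O_d(M^{(d-1)/(2d)})$ if $d\ge2$, and $\|G\|_{\rm fac}=O(\ln(2M))$ if $d=1$.

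*Proof of the upper bound in Theorem 1.7.* Let $\beta=2\delta_0-1$. By Lemma 3.4, the list from Lemma 3.3 has factorization norm at most $\Lambda_i=C'_d2^{i(d-1)/2}$, or $\Lambda_i=C'(i+1)$ if $d=1$. The feature map of its factorization satisfies (1) with $\Lambda=\Lambda_i$.

Take the largest $i$ with $\gamma\le\beta/(2K\Lambda_i)$ and apply Lemma 3.2. Maximality gives $2^{-i}=O_{d,\beta}(\gamma^{2/(d-1)})$, or $2^{-i}=O(e^{-c/\gamma})$ if $d=1$. If no $i\ge0$ qualifies, then $\gamma$ is bounded below in terms of $d$ and $\beta$, and ERM with a random sign suffices. ∎

## 4 Conclusion and Future Work

Once a weak learner is excused from choosing the sign of its output, its sample complexity becomes a question of kernel approximation. Random features of a learned kernel are then nearly optimal for every fixed VC class.

Two gaps remain. Theorems 1.3 and 1.4 differ by a factor $\tilde O(d)$ in sample size and by the realizable term, and Theorem 1.7 leaves a logarithm in its second term. Our results also concern only the weak learner's examples: the learners know $\mathcal F$, need not be efficient, and may have complex base classes. It would be interesting to determine how much of the saving survives when the base class must be simple too.

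## References

1. N. Alon, A. Gonen, E. Hazan, S. Moran. Boosting simple learners. STOC 2021.
2. M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations.* 1999.
3. Beke, Goh, Hatami, Jaffe, Naylor. Theorem on idempotent Schur multipliers, as stated in R. Levene, arXiv:2611.08419.
4. S. Ben-David, P. Long, Y. Mansour. Agnostic boosting. COLT 2001.
5. B. Chazelle, J. Matoušek, M. Sharir. An elementary approach to lower bounds in geometric discrepancy. *Discrete Comput. Geom.*, 1995.
6. A. da Cunha, M. M. Høgsgaard, A. Paudice, Y. Sun. Revisiting agnostic boosting. arXiv:2503.09384.
7. A. da Cunha, M. M. Høgsgaard, A. Paudice. Sample-near-optimal agnostic boosting with improved running time. arXiv:2601.11265.
8. A. da Cunha, K. G. Larsen, L.-Y. Zou. Boosting and the expressive power of simple weak learners via the γ-VC dimension. arXiv:2610.10383.
9. A. Cohen et al. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659.
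10. V. Feldman. Evolvability from learning algorithms. STOC 2008.
11. U. Ghai, K. Singh. Sample-efficient agnostic boosting. NeurIPS 2024.
12. S. Goldman, M. Kearns, R. Schapire. On the sample complexity of weak learning. *Inform. Comput.*, 1995.
13. D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
14. D. Helmbold, M. Warmuth. On weak learning. *J. Comput. Syst. Sci.*, 1995.
15. M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. *TheoretiCS*, 2024.
16. A. Kalai, V. Kanade. Potential-based agnostic boosting. NeurIPS 2009.
17. M. Kallweit, H. Simon. A close look to margin complexity and related parameters. COLT 2011.
18. P. Kamath, O. Montasser, N. Srebro. Approximate is good enough. COLT 2020.
19. T. Lee, A. Shraibman, R. Špalek. A direct product theorem for discrepancy. CCC 2008.
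20. N. Linial, A. Shraibman. Learning complexity vs communication complexity. *Combin. Probab. Comput.*, 2009.
21. J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, 1995.
22. B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11, 1974.
23. A. Nikolov, H. Tang, J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358.
24. R. Wenocur, R. Dudley. Some special Vapnik–Chervonenkis classes. *Discrete Math.*, 1981.

## A Notes on failure probability and binary hypotheses

**Proposition A.1.** Every weak learner has $\rho\ge c(\delta_0)/\sqrt{\max\{m_0,1\}}$, with $c(\delta_0)>0$, in each of the following cases:

1. $|\mathcal F|\ge2$ and $\delta_0<1/2$;
2. $\mathcal F=-\mathcal F$ is infinite, the outputs are binary, and $\delta_0<3/4$.

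*Proof.* We use Lemma D.1 and its notation.

(1) Let $P$ be concentrated on a point $x$ where two members of $\mathcal F$ differ, and take $\eta=\pm\kappa/\sqrt m$. If $\rho<\kappa/\sqrt m$, each of the events $\mathbf h(x)>0$ and $\mathbf h(x)<0$ has probability at least $p-5\kappa$. This is impossible when $5\kappa<p-1/2$.

(2) Since $\mathcal F$ is infinite, for every $q\ge2$ there are $q$ points with distinct columns. Let $P$ be uniform on them. For an ordered pair $x\ne x'$, take $\eta=\kappa(1_x-1_{x'})/\sqrt m$. Some $f$ has $f(x)=1$ and $f(x')=-1$. Hence, if $\rho<2\kappa/(q\sqrt m)$, then $\mathbb P[\mathbf h(x)=1,\mathbf h(x')=-1]\ge p-5\kappa$. The average of this probability over ordered pairs is at most $q/(4(q-1))$. As $p>1/4$, this is a contradiction for large $q$ and small $\kappa$. ∎

**Proposition A.2.** Let $\beta\in(0,1/2]$ and let $\mathbf h$ be the random feature of $\phi$. Given $\mathbf h$, draw independent signs $\mathbf b(x)$ with means $\beta\mathbf h(x)$. For every $\mu\in\ell_1(\mathcal X)$,
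$$\mathbb P\left[|\langle\mathbf b,\mu\rangle|\ge\frac{\beta\|\phi(\mu)\|}{160K}\right]\ge\frac{1-\beta}2.$$

*Proof.* Let $a=\beta\|\phi(\mu)\|/(16K)$. Suppose first that $\|\mu\|_2\le a$. By Lemma 3.1, $|\langle\beta\mathbf h,\mu\rangle|\ge4a$ with probability at least $3/4$. By Chebyshev's inequality, $|\langle\mathbf b-\beta\mathbf h,\mu\rangle|\le2a$ with probability at least $3/4$. The claim follows.

Otherwise, condition on $\mathbf h$. It suffices to bound the probability that $|\langle\mathbf b,\mu\rangle|<\|\mu\|_2/10$ by $(1+\beta)/2$. If some $|\mu(x)|\ge\|\mu\|_2/10$, then given the other signs at most one value of $\mathbf b(x)$ produces this event, which suffices. If not, the centered summands are at most $0.15\|\mu\|_2$ in absolute value and the variance is at least $\frac34\|\mu\|_2^2$. The Berry–Esseen theorem, with constant $1$, bounds the probability by $0.093+2\cdot0.174<1/2$. ∎

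The law of $\mathbf b$ is symmetric. Returning it in Lemma 3.2 gives a binary weak learner with $\delta_0=3/4+\beta/2$ and $\gamma=\beta/(160K\Lambda)$.

## B Random features

*Proof of Lemma 3.1.* Set $\phi_0=\phi$. Given a feature map $\phi_j$, let $Z_j$ be a centered Gaussian process with covariance $\langle\phi_j(x),\phi_j(x')\rangle$, and let $B_j(x)$ be $Z_j(x)$ clipped to $[-4,4]$. Define
$$\phi_{j+1}(x)=100\,(Z_j(x)-B_j(x)),$$
viewed as an element of $L_2$ of the underlying probability space. This is a feature map, since a standard Gaussian $Z$ has $\mathbb E(|Z|-4)_+^2<10^{-4}$.

Take copies $B_{ij}$ of $B_j$ and uniform variables $U_{ij}\in[-1,1]$, all independent, and let
$$\mathbf h=\frac1{16}\sum_{i,j\ge0}2^{-i-j}U_{ij}B_{ij}.$$
Then $|\mathbf h|\le1$ and the law of $\mathbf h$ is symmetric.

Fix $\mu$, let $\sigma_j=\|\phi_j(\mu)\|$, and assume $\sigma_0>0$, as otherwise there is nothing to prove. Since $\sigma_j\le\|\mu\|_1$ for all $j$, there is a first $j$ with $\sigma_{j+1}\le2\sigma_j$. For this $j$ we have $\sigma_j\ge2^j\sigma_0$.

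The variable $\langle Z_j,\mu\rangle$ is Gaussian with variance $\sigma_j^2$, so its absolute value is below $\sigma_j/10$ with probability at most $0.08$. The variable $\langle Z_j-B_j,\mu\rangle$ has $L_2$ norm $\sigma_{j+1}/100\le\sigma_j/50$, so its absolute value exceeds $\sigma_j/20$ with probability at most $0.16$. Hence
$$\mathbb P\big[|\langle B_j,\mu\rangle|\ge2^j\sigma_0/20\big]\ge3/4 .$$

Let $I$ be the first $i$ for which $B_{ij}$ satisfies this inequality. Then $\mathbb E\,2^I\le\sum_i2^i4^{-i}=2$. Condition on all the processes and on all the uniform variables except $U_{Ij}$. Now $\langle\mathbf h,\mu\rangle$ is uniform on an interval of length at least $2^{-I}\sigma_0/160$, so it lies in $(-t\sigma_0,t\sigma_0)$ with probability at most $320\,t\,2^I$. Taking expectations gives $640\,t$. ∎

## C Upper bound proofs

### C.1 Proof of Theorem 1.4

Run Algorithm 1 with $k=\lceil C'n(d\ln(2n)+\ln(1/\beta))\rceil$. Let $P$ be the marginal of $D$, and put $N=|G|$ and $L=\ln(12N/\beta)$. Since $N\le(ek/d)^d$, a large enough $C'$ ensures $k\ge nL$.

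**The cover.** Apply (F3) with $\alpha=1/(2n)$. With probability at least $1-\beta/6$, every $f$ differs from its representative in $G$ on mass at most $1/(2n)$. Then some $g^\star\in G$ has
$$\operatorname{corr}_D(g^\star)\ge\operatorname{corr}^\star_D-1/n. \tag{2}$$

**The approximation.** Fix a distribution $Q$ on $G$. For every distribution $P'$ on the finite domain, some $A\in\mathcal K$ has $\mathbb E_{Q\times P'}(G-A)^2\le n\Delta^2$. To see this, restrict near-minimizers from Definition 1.2 to the finite submatrix and take a limit point. The set $\mathcal K$ is compact and convex, and the objective is convex in $A$ and linear in $P'$. By the minimax theorem, a single $A\in\mathcal K$ works for all $P'$. Thus, in every round,
$$0\le\ell_t\le1\qquad\text{and}\qquad\mathbb E_{g\sim Q_t}\ell_t(g,x)\le1/n\quad\text{for all }x .$$
The total weight therefore grows by a factor of at most $1+1/n$ per round, and $W_{k+1}(g)\le Ne^{k/n}$ for every $g$.

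Let $\bar\ell_t(g)=\mathbb E_{x\sim P}\ell_t(g,x)$, which is determined before $x_t$ is drawn. Since $1/(1+z)\le1-z/2$ on $[0,1]$,
$$\mathbb E\big[(1+\ell_t(g,x_t))^{-1}\,\big|\,S_1,x_1,\dots,x_{t-1}\big]\le e^{-\bar\ell_t(g)/2}.$$
So $\exp(\frac12\sum_t\bar\ell_t(g))/W_{k+1}(g)$ has expectation at most $1$. By Markov's inequality and a union bound, with probability at least $1-\beta/6$ all $g$ satisfy
$$\tfrac12\sum_t\bar\ell_t(g)\le\ln N+k/n+\ln(6N/\beta)\le3k/n.$$
By convexity, $A\in\mathcal K$ and the residuals satisfy
$$\mathbb E_P\,r_g^2\le6s^2/n=6n\Delta^2,\qquad|r_g|\le n\Delta .$$

**The selection.** By (F4) with $t=L$, with probability at least $1-\beta/6$ all $g$ satisfy
$$|\operatorname{corr}_{S_3}(r_g)-\operatorname{corr}_D(r_g)|\le(\sqrt{12}+4/3)\Delta\le5\Delta .$$
Then $\operatorname{corr}_D(r_{\hat g})\ge\operatorname{corr}_D(r_{g^\star})-10\Delta$. For every $g$ we also have $|\operatorname{corr}_D(g)-\operatorname{corr}_D(r_g)|\le\lambda\|\psi(\mu_D)\|$. Together with (2) and Cauchy–Schwarz, this gives
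$$\operatorname{corr}^\star_D-\frac1n-10\Delta\ \le\ \operatorname{corr}_D(\hat g)+2\lambda\|\psi(\mu_D)\|\ \le\ 4\lambda\|\phi(\mu_D)\| .$$
Lemma 3.2 with $\Lambda=4\lambda$ completes the proof. ∎

### C.2 Proof of Lemma 3.3

Let $J$ be the least integer with $2^{-J}\le\rho/16$. We may assume $i\le J$, since the case $i=J$ implies the claim for larger $i$. Use two samples $S_1,S_2$ of size $k=\lceil C_{d,\beta}(2^{-i}\rho^{-2}+J2^J)\rceil$. By (F3), with probability at least $1-\beta/4$,
$$P(f\ne f')\le2P_{S_1}(f\ne f')+2^{-J}\quad\text{for all }f,f'\in\mathcal F. \tag{3}$$

**A forest.** For $i\le j\le J$, let level $j$ consist of a maximal subset of $\mathcal F$ that is $2^{-j}$-separated under $P_{S_1}$. By (F2) it has at most $C_d2^{jd}$ nodes. For $j>i$, the parent of a node of level $j$ is a nearest node of level $j-1$. Call the nodes of level $i$ roots and those of level $J$ leaves. Delete nodes with no leaf below them, and count each node as its own ancestor.

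**The cells.** Give each node of level $j>i$ the weight $\omega_j=2^{-(d+1)(j-i)}$. The total weight is at most $C_d2^{id}$, and each root-to-leaf path has weight at most $1$.

List the leaves of each tree in depth-first order, and charge the weight of each node to the first leaf below it. Each leaf receives at most $1$. Cut each list into consecutive cells, closing a cell when its charge reaches $1$ or the list ends. There are at most $2C_d2^{id}$ cells, each of charge at most $2$.

The leaves below any node are consecutive. So an ancestor of a leaf in a cell is either charged within that cell or is an ancestor of the cell's first leaf. The ancestors of a cell therefore have total weight at most $3$.

The output consists of one leaf from each cell, chosen to maximize $\operatorname{corr}_{S_2}$.

**Correctness.** Fix $S_1$ satisfying (3). The best leaf $g^\star$ has $\operatorname{corr}_D(g^\star)\ge\operatorname{corr}^\star_D-6\cdot2^{-J}\ge\operatorname{corr}^\star_D-\rho/2$. Its cell does not depend on $S_2$.

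The difference $r$ between a node of level $j$ and its parent satisfies $|r|\le2$ and, by (3), $\mathbb E_Pr^2\le20\cdot2^{-j}$. Apply (F4) to this difference for each non-root ancestor of the cell of $g^\star$, with
$$t_j=\ln\frac{24}{\beta\omega_j}=O_{d,\beta}(j-i).$$
The failure probabilities sum to at most $\beta/4$. Since $(j-i)2^j\le k$, each deviation is $O_{d,\beta}(\sqrt{(j-i)2^{-j}/k})$.

Summing along paths, for every leaf $g$ in this cell, the correlation of $g$ minus its root is estimated to within $O_{d,\beta}(\sqrt{2^{-i}/k})\le\rho/4$. All leaves of the cell share a root. The selected leaf thus has correlation at least $\operatorname{corr}_D(g^\star)-\rho/2$. ∎

### C.3 Proof of Lemma 3.4

Fix $Q$ and $P$, and let $J=\lceil(\log_2M)/d\rceil$. For $0\le j\le J$, form $G_j$ by replacing each row of $G$ with a nearest member of a maximal $2^{-j}$-separated subset of $G$ under $P$. Put $G_{-1}=0$ and $G_{J+1}=G$.

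By (F2) and $M\le2^{Jd}$, each difference $G_j-G_{j-1}$ has rank $O_d(2^{jd})$. Its $L_2(Q\times P)$ norm is $O(2^{-j/2})$. The trace norm is at most the square root of the rank times the Frobenius norm, so (F1) gives
$$\|G\|_{\rm fac}\le O_d(1)\sum_{j=0}^{J+1}2^{j(d-1)/2}.$$
Both claims follow. ∎

## D Lower Bounds

### D.1 Running the learner on noise

Fix a $(\gamma,\varepsilon_0,\delta_0,m_0)$ weak learner, and let $p=1-\delta_0$ and $m=\max\{m_0,1\}$. Fix a finitely supported $P$. Let $D_0$ have marginal $P$ and independent uniform labels, and let $\mathbf h$ be the learner's output on $D_0$. For $0<\kappa\le1/10$, define the convex set
$$\mathcal C_\kappa=\big\{P\eta+\nu:\ \|\eta\|_{L_2(P)}\le\kappa/\sqrt m,\ \|\nu\|_1\le\kappa/m\big\}\subseteq\ell_1(\mathcal X),$$
where $P\eta$ is the pointwise product.

**Lemma D.1.** Every $\mu\in\mathcal C_\kappa$ satisfies
$$\mathbb P\Big[\langle\mathbf h,\mu\rangle\ge\gamma\sup_{f\in\mathcal F}\langle f,\mu\rangle-\varepsilon_0\Big]\ge p-5\kappa .$$

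*Proof.* Let $\eta'=\eta\,1\{|\eta|\le1/2\}$, $\nu'=\mu-P\eta'$ and $t=\|\nu'\|_1$. Since $|\eta-\eta'|\le2\eta^2$, we have $t\le(\kappa+2\kappa^2)/m\le3\kappa/m\le1/2$. Define the distribution
$$D_1(x,y)=\frac{P(x)}2\left(1+\frac{y\,\eta'(x)}{1-t}\right).$$
Let $D$ be $(1-t)D_1$ plus mass $|\nu'(x)|$ at each $(x,\operatorname{sign}\nu'(x))$. Then $\mu_D=\mu$.

We have $\mathrm{KL}(D_1\|D_0)\le\chi^2(D_1\|D_0)\le4\kappa^2/m$. By Pinsker's inequality, the total variation distance between $D^{m_0}$ and $D_0^{m_0}$ is at most $mt+\sqrt2\kappa\le5\kappa$. Now apply the learner's guarantee for $D$. ∎

*Proof of Theorem 1.3.* Take $\kappa=p/10$ and $\lambda=\sqrt{2/p}/\gamma$. Let $\phi(x)$ be the random variable $\mathbf h(x)$, viewed in $L_2$. This is a feature map, and $\|\phi(\mu)\|^2=\mathbb E\langle\mathbf h,\mu\rangle^2$. By Lemma D.1,
$$\langle f,\mu\rangle-\lambda\|\phi(\mu)\|\le\rho\qquad\text{for all }f\in\mathcal F,\ \mu\in\mathcal C_\kappa .$$
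The left side is the minimum of $\langle f,\mu\rangle-\langle u,\phi(\mu)\rangle$ over the weakly compact ball $\|u\|\le\lambda$. This expression is affine in each variable and weakly continuous in $u$. By the minimax theorem, for each $f$ there is $u_f$ in the ball such that $r_f=f-\langle u_f,\phi(\cdot)\rangle$ satisfies
$$\rho\ \ge\ \sup_{\mu\in\mathcal C_\kappa}\langle r_f,\mu\rangle=\kappa\left(\frac{\|r_f\|_{L_2(P)}}{\sqrt m}+\frac{\|r_f\|_\infty}m\right). \tag{4}$$
For every $Q$, the matrix $A(f,x)=\langle u_f,\phi(x)\rangle$ thus makes the maximum in Definition 1.2 at most $\rho/\kappa$. As $P$ was arbitrary, the theorem follows. ∎

### D.2 Learning without slack

*Proof of Theorem 1.5.* Let $\beta=2\delta_0-1$. If $\Gamma<\infty$, an optimal factorization gives a feature map with $\operatorname{corr}^\star_D\le\Gamma\|\phi(\mu_D)\|$ for all $D$. By Lemma 3.1 with $t=\beta/K$ and symmetry, its random feature is the claimed learner. Conversely, if $\varepsilon_0=0$, then (4) forces $r_f=0$ for all $f$, so
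$$\gamma\Gamma\le\sqrt{2/p}. \tag{5}$$

For the last claim, put $\|\mu\|_{\mathcal F}=\sup_f\langle f,\mu\rangle$, a seminorm because $\mathcal F=-\mathcal F$. When $\varepsilon_0=0$, the event in Lemma D.1 is invariant under positive scaling of $\mu$. Letting $\kappa\to0$, it has probability at least $p$ for every $\mu\in\ell_1(\mathcal X)$. The events for $\mu$ and $-\mu$ are disjoint when $\|\mu\|_{\mathcal F}>0$. Hence
$$\mathbb P\big[|\langle\mathbf h,\mu\rangle|<\gamma\|\mu\|_{\mathcal F}\big]\le1-2p=\beta. \tag{6}$$

We next find $\mu_1,\mu_2$ such that
$$\mathbb E\big[\langle\mathbf h,\mu_1\rangle^2+\langle\mathbf h,\mu_2\rangle^2\big]\le4,\qquad\|\mu_1\cos\theta+\mu_2\sin\theta\|_{\mathcal F}\ge\Gamma/8\ \text{ for all }\theta. \tag{7}$$
Since $|\mathcal F|>2$, it contains $f,g$ with $g\ne\pm f$, and $\pm f,\pm g$ shatter two points. If $\Gamma\le8$, unit masses at these points satisfy (7).

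If $\Gamma>8$, then (F1) and trace duality give finitely supported $Q',P'$ and a matrix $U$ of spectral norm at most $1$ with
$$\sum_{f,x}\sqrt{Q'(f)P'(x)}\,f(x)\,U(f,x)\ge\Gamma/2 .$$
Put $\nu_f(x)=\sqrt{P'(x)}\,U(f,x)$, $c_f=\langle f,\nu_f\rangle$ and $R=(\sum_fc_f^2)^{1/2}$. Then $R\ge\Gamma/2$ by Cauchy–Schwarz, and $\sum_f\langle h,\nu_f\rangle^2\le1$ for every $h\in[-1,1]^{\mathcal X}$.

Draw $f$ with probability $c_f^2/R^2$ and set $\mu=R\nu_f/c_f$. Then $\langle f,\mu\rangle=R$, while $\mathbb E\langle h,\mu\rangle^2\le1$ for every fixed $h\in[-1,1]^{\mathcal X}$. So some outcome of two independent draws $(f_1,\mu_1),(f_2,\mu_2)$ satisfies
$$\langle f_1,\mu_2\rangle^2+\langle f_2,\mu_1\rangle^2+\mathbb E_{\mathbf h}\big[\langle\mathbf h,\mu_1\rangle^2+\langle\mathbf h,\mu_2\rangle^2\big]\le4 .$$
Test against $\pm f_1$ if $|\cos\theta|\ge|\sin\theta|$, and against $\pm f_2$ otherwise. The seminorm in (7) is then at least $(R-2)/\sqrt2\ge\Gamma/8$, which proves (7).

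By (7), the vector $(\langle\mathbf h,\mu_1\rangle,\langle\mathbf h,\mu_2\rangle)$ has length at most $3$ with probability at least $1/2$. For uniform $\theta$ we have $\mathbb P[|\cos\theta|<a]\ge\frac2\pi\min\{a,1\}$. Averaging (6) over $\mu=\mu_1\cos\theta+\mu_2\sin\theta$ gives
$$\beta\ge\tfrac1\pi\min\{\gamma\Gamma/24,\,1\}.$$
If $\beta<1/\pi$, then $\gamma\Gamma\le24\pi\beta\le76\beta$. Otherwise, (5) and $p\ge0.01$ give $\gamma\Gamma\le15\le76\beta$. ∎

*Proof of Corollary 1.6.* The first case is Theorem 1.5.

In the second case, some finite submatrix has factorization norm above $\lambda=\sqrt{2/p}/\gamma$. Under uniform $Q$ and $P$, it is at a positive $L_2$ distance $\tau$ from the closed set of matrices of norm at most $\lambda$. Thus $\Delta_{\mathcal F}(\lambda,m)\ge\tau/\sqrt m$, and Theorem 1.3 applies. Scaled ERM gives the matching upper bound.

In the third case, take the uniform marginal on $q$ shattered points and a uniformly random labeling, so that $\operatorname{corr}^\star_D=1$. The seen points contribute at most $m_0/q$ to the learner's correlation. The unseen points contribute a centered variable of variance at most $1/q$. Letting $q\to\infty$ shows that $\varepsilon_0\ge\gamma$, which the zero hypothesis attains. ∎

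### D.3 Halfspaces

Let $\mathcal F_d$ consist of the functions
$$f_{a,b}(u,t)=\operatorname{sign}(t-\langle a,u\rangle-b)$$
on $\mathbb Q^{d-1}\times\mathbb Q$, with $a,b$ rational. This class has VC dimension $d$ [24].

**Lemma D.2.** For all $\lambda,n\ge1$, we have $\Delta_{\mathcal F_d}(\lambda,n)\ge\max\{\tau/\sqrt n,\ 1/(2n)\}$, where $\tau=e^{-C\lambda}$ if $d=1$ and $\tau=c_d\lambda^{-1/(d-1)}$ if $d\ge2$.

*Proof.* Let $\|A\|_{\rm fac}\le\lambda$. If $B$ is the kernel of an operator between $L_2$ spaces of probability measures on rows and columns, then
$$|\mathbb E[AB]|\le\lambda\|B\|_{\rm op}. \tag{8}$$
This follows by applying the operator bound to each coordinate of the factorization and then using Cauchy–Schwarz.

**Thresholds.** The class contains the $q\times q$ matrix $\operatorname{sign}(i-j)$. Let $B_{ij}=1/(i-j)$ off the diagonal and $B_{ii}=0$. By Hilbert's inequality this matrix has spectral norm at most $\pi$, so (8) gives $|\sum A_{ij}B_{ij}|\le\pi\lambda q$. On the other hand,
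$$\sum_{i,j}\operatorname{sign}(i-j)B_{ij}=\sum_{i,j}|B_{ij}|\ge2q(\ln q-1).$$
For $q=\lceil e^{\pi\lambda+1}\rceil$, some entry of $A$ must therefore have error at least $1/2$. Under uniform $Q$ and $P$, the $L_2$ error is at least $1/(2q)$. This proves the bound $1/(2n)$ for all $d$, and settles $d=1$.

**Dimension $d\ge2$.** We test against a finite difference of parallel slabs, an idea from geometric discrepancy [5]. Let $\theta=(a,b)$ be uniform on $[0,1]^d$, and let $x=(u,t)$ be independent and uniform on $[0,1]^{d-1}\times[-1,2d]$. Put $\ell=2d+1$ and $z=t-\langle a,u\rangle-b$. For $\sigma\in(0,1]$, define
$$B(\theta,x)=\zeta(z/\sigma),\qquad\zeta=\sum_{j=0}^d(-1)^{j+1}\binom dj1_{[j-1,j)} .$$
The function $\zeta$ has integral $0$, equals $-1$ on $[-1,0)$, and is supported in $[-1,d]$. For each $a,b,u$, the range of $t$ covers the support of $B$. Hence
$$\mathbb E[B\operatorname{sign}z]=2\sigma/\ell,\qquad\mathbb EB^2\le4^d\sigma .$$

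To bound $\|B\|_{\rm op}$, let $b$ and $t$ range over $\mathbb R$ with Lebesgue measure, which can only increase the norm. After a Fourier transform in these variables, the operator acts at frequency $\xi$ as $\sigma\hat\zeta(-\sigma\xi)$ times the operator with kernel $e^{2\pi i\xi\langle a,u\rangle}$. By Plancherel's theorem, the latter has norm at most $|\xi|^{-(d-1)/2}$. Moreover,
$$|\hat\zeta(v)|\le|1-e^{-2\pi iv}|^d\le\min\{2,2\pi|v|\}^d.$$
It follows that
$$\|B\|_{\rm op}\le\sigma^{(d+1)/2}\sup_{v\ne0}|\hat\zeta(v)|\,|v|^{-(d-1)/2}\le(2\pi)^d\sigma^{(d+1)/2}.$$

Round $\theta$ and $x$ to a rational grid, writing $[\theta]$ and $[x]$. Let $Q$ and $P$ be the laws of $f_{[\theta]}$ and $[x]$. As the mesh shrinks, $f_{[\theta]}([x])\to\operatorname{sign}z$ almost surely. So a fine enough grid, chosen independently of $A$, gives $\mathbb E[Bf_{[\theta]}([x])]\ge\sigma/\ell$. By (8) and Cauchy–Schwarz,
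$$\sigma/\ell\le\lambda(2\pi)^d\sigma^{(d+1)/2}+2^d\sqrt\sigma\,\|\mathcal F_d-A\|_{L_2(Q\times P)} .$$
Choose $\sigma=(2\ell(2\pi)^d\lambda)^{-2/(d-1)}$. The first term on the right becomes $\sigma/(2\ell)$, so the $L_2$ error is at least $\sqrt\sigma/(2^{d+1}\ell)=c_d\lambda^{-1/(d-1)}$. ∎

*Proof of the lower bound in Theorem 1.7.* Apply Theorem 1.3 and Lemma D.2 with $\lambda=\sqrt{2/p}/\gamma$. They give
$$\max\{m_0,1\}\ge\max\left\{\frac{p^2\tau^2}{100\rho^2},\ \frac p{20\rho}\right\}.$$
For $\rho<p/20$ the right side exceeds $1$, so it bounds $m_0$ itself. Substituting the value of $\tau$ and $\rho=\varepsilon_0/\gamma$ gives the stated bound. ∎
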